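# A Short Proof of the Asymptotics for Outlier Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second-order asymptotics of outlier hypothesis testing obtained by Zhou, Wei and Hero (2022). For each competing hypothesis, we compare the true law with one fixed law, obtained by averaging the distributions that this hypothesis regards as nominal. The score of the threshold test dominates the resulting log-likelihood ratio at every sample, which gives achievability. A change of measure to the same law gives the converse. No typical set, Taylor expansion or reduction to type-based tests is needed. We also show that two polynomial prefactors in the original statement are incorrect, and we supply valid ones. All the original inequalities hold once the threshold is raised by $O(\log n/n)$. The same comparison yields the optimal false reject exponent.

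## I. Introduction

Outlier hypothesis testing, introduced by Li, Nitinawarat and Veeravalli [3], asks which of $M$ sequences depart from the distribution shared by the majority, when no distribution is known. Zhou, Wei and Hero [1] studied a test with threshold $\lambda$ that may also answer that there is no outlier. Their main result has two halves. The achievability half [1, Theorem 1] gives exponent $\lambda$ for misclassification and false alarm, and a Gaussian upper bound on the false reject probability. The converse half [1, Theorem 2] gives a matching lower bound for every test whose misclassification probability is at most $e^{-n\lambda}$ under all distributions.

The only earlier proof we know is in [2, Appendices D and E], and it follows the scheme of [4], [5]. In that scheme, the scores are linearized by a Taylor expansion on a typical set. For the converse, an arbitrary test is first replaced by one that depends only on types. That test is compared with the threshold test, whose scores are then linearized again. We show that these steps can be omitted.

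### A. Main Contributions

Our proof rests on one observation. The linear approximation of each score is exactly a log-likelihood ratio, between the true law and a fixed law of the competing hypothesis. By convexity it lies below the score everywhere, so achievability has no remainder to estimate. Since it is a likelihood ratio, it also constrains every other test, so the converse involves neither scores nor types.

The resulting false reject bounds are slightly sharper than those of [1]. The unspecified $O(\log n/n)$ shift of the threshold becomes $0$ in the achievability bound and $-\frac{\log n}{2n}$ in the converse.

We depart from the statements of [1] in two places where they are false as printed.

- The prefactors of $e^{-n\lambda}$ in [1, Theorem 1] are too small (Proposition 1). Theorem 1 keeps the test and corrects the prefactors. Corollary 1 keeps all the printed inequalities and raises the threshold by $O(\log n/n)$.
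- The large deviations result [1, Theorem 3] requires the test to break certain ties instead of rejecting (Section III-C).

### B. Related Works

The optimality criterion is due to Gutman [4], and thresholding the second smallest score goes back to Unnikrishnan [6]. Second-order results for such tests were obtained by Zhou, Tan and Motani [5].

Our ingredients are classical. Inequality (14) is the variational lower bound on mutual information used by Blahut [7], applied to empirical distributions. The change of measure is the usual information-spectrum converse [8]. For its use with composite hypotheses at second order, see Tomamichel and Hayashi [9] and Watanabe [10].

In two-sample testing, Ramdas [11] uses the likelihood ratio against the averaged distribution as a first-order benchmark. The two changes of measure in our Appendix C are those of [11, Section E.3]. Other recent analyses of two-sample tests [12], [13] concern a fixed false alarm level, with no reject option.

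## II. Problem Formulation and Test Design

### A. Problem Formulation

Fix $M\ge3$ and a finite alphabet $\mathcal X$. Logarithms are natural. Let $T=\lceil M/2-1\rceil$, let $\mathcal S$ be the family of nonempty subsets of $[M]$ of size at most $T$, and write $\mathcal S_{\mathcal B}=\mathcal S\setminus\{\mathcal B\}$.

For a tuple of distributions $\mathbf Q=(Q_1,\dots,Q_M)$, let $\mathbf Q^n$ be the law of $M$ independent sequences of length $n$, the $i$-th being i.i.d. from $Q_i$. Put $D(\mathbf Q\|\mathbf P)=\sum_iD(Q_i\|P_i)$. The observation has law $\mathbf P^n$ for an unknown $\mathbf P$, and the hypotheses are as follows.

- $\mathrm H_{\mathcal B}$, for $\mathcal B\in\mathcal S$: we have $P_i=P_{\mathrm N}$ for all $i\notin\mathcal B$, while each $P_i$ with $i\in\mathcal B$ differs from $P_{\mathrm N}$ and has the same support. We call such a tuple *admissible for* $\mathcal B$.
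- $\mathrm H_{\mathrm r}$: we have $P_i=P_{\mathrm N}$ for all $i$.

A test $\phi_n$ maps $\mathcal X^{Mn}$ to the set of hypotheses. For $\mathbf P$ admissible for $\mathcal B$, its misclassification and false reject probabilities are
$$
\beta_{\mathcal B}(\phi_n|\mathbf P)=\mathbf P^n\{\phi_n\notin\{\mathrm H_{\mathcal B},\mathrm H_{\mathrm r}\}\},\qquad
\zeta_{\mathcal B}(\phi_n|\mathbf P)=\mathbf P^n\{\phi_n=\mathrm H_{\mathrm r}\}.
$$
Its false alarm probability $\mathrm P_{\mathrm{fa}}(\phi_n|P_{\mathrm N})$ is the probability of $\{\phi_n\ne\mathrm H_{\mathrm r}\}$ under $\mathrm H_{\mathrm r}$.

### B. A Threshold-Based Test

For $\mathcal C\in\mathcal S$, let $\bar Q_{\mathcal C}$ be the average of the $Q_i$ with $i\notin\mathcal C$. The *pooled tuple* $\mathbf Q_{\mathcal C}$ is obtained from $\mathbf Q$ by replacing each of these $Q_i$ with $\bar Q_{\mathcal C}$. Define
$$
G_{\mathcal C}(\mathbf Q)=D(\mathbf Q\|\mathbf Q_{\mathcal C})=\sum_{i\notin\mathcal C}D(Q_i\|\bar Q_{\mathcal C}).
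$$
Let $\hat{\mathbf T}=(\hat T_1,\dots,\hat T_M)$ be the types of the observed sequences. The score of $\mathcal C$ is $S_{\mathcal C}=G_{\mathcal C}(\hat{\mathbf T})$. For $\lambda>0$, the test of [1] is
$$
\Psi_n=\begin{cases}\mathrm H_{\mathcal B}&\text{if }S_{\mathcal C}>\max\{S_{\mathcal B},\lambda\}\text{ for all }\mathcal C\in\mathcal S_{\mathcal B},\\ \mathrm H_{\mathrm r}&\text{if there is no such }\mathcal B.\end{cases}\tag{1}
$$

### C. Discussions

Theorem 1 uses only two properties of this test.

- **(P1)** If the output is $\mathrm H_{\mathcal B}$, then $S_{\mathcal C}>\lambda$ for all $\mathcal C\in\mathcal S_{\mathcal B}$.
- **(P2)** If $S_{\mathcal B}\le\lambda<S_{\mathcal C}$ for all $\mathcal C\in\mathcal S_{\mathcal B}$, then the output is $\mathrm H_{\mathcal B}$.

For any distribution $R$, splitting the logarithm gives
$$
\sum_{i\notin\mathcal C}D(Q_i\|R)=G_{\mathcal C}(\mathbf Q)+(M-|\mathcal C|)\,D(\bar Q_{\mathcal C}\|R).\tag{2}
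$$
Thus $G_{\mathcal C}(\mathbf Q)$ is the minimum of the left side over $R$, and it cannot increase when $\mathcal C$ grows. In particular, $\Psi_n$ only ever declares sets of size $T$. The theorems below cover all $\mathcal B\in\mathcal S$. When $|\mathcal B|<T$, the false reject bounds in Theorems 1 and 2 both tend to one.

## III. Main Results

### A. Preliminaries

Fix $\mathcal B\in\mathcal S$ and $\mathbf P$ admissible for $\mathcal B$. For $\mathcal C\in\mathcal S_{\mathcal B}$ and $\mathbf x=(x_{i,k})$ in the support of $\mathbf P^n$, define
$$
L_{\mathcal C}(\mathbf x)=\frac1n\log\frac{\mathbf P^n(\mathbf x)}{\mathbf P_{\mathcal C}^n(\mathbf x)}
=\frac1n\sum_{k=1}^n\sum_{i\notin\mathcal C}\log\frac{P_i(x_{i,k})}{\bar P_{\mathcal C}(x_{i,k})}.\tag{3}
$$
Under $\mathbf P^n$, the vector $(L_{\mathcal C})_{\mathcal C\in\mathcal S_{\mathcal B}}$ is an average of $n$ bounded i.i.d. vectors. Their coordinates are the information densities $\imath_{\mathcal B,\mathcal C}$ of [1], with means $\mathrm{GD}_{\mathcal C}=G_{\mathcal C}(\mathbf P)$. Let $\mathbf V$ be their covariance matrix, let $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf V)$, and put
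$$
\Gamma_n(t)=1-\Pr\big\{Z_{\mathcal C}>\sqrt n\,(t-\mathrm{GD}_{\mathcal C})\text{ for all }\mathcal C\in\mathcal S_{\mathcal B}\big\}.\tag{4}
$$
This is the term $1-\mathrm Q_{|\mathcal S|-1}(\cdot)$ of [1], in a form that also makes sense for singular $\mathbf V$. (The formula in [1] for the off-diagonal covariances omits the centering.)

The second-order results use two standard facts. First, there are at most $(n+1)^{|\mathcal X|-1}$ types, and a type $Q$ has probability at most $e^{-nD(Q\|P)}$ under $P^n$ [14, Section 11.1]. Hence, for any tuple $\mathbf P$, any $\mathcal I\subseteq[M]$ and any $t$,
$$
\mathbf P^n\Big\{\sum_{i\in\mathcal I}D(\hat T_i\|P_i)\ge t\Big\}\le(n+1)^{|\mathcal I|(|\mathcal X|-1)}e^{-nt}.\tag{5}
$$

The second fact is the multivariate Berry–Esseen theorem [15, Theorem 1.1]. Let $U_1,\dots,U_n$ be i.i.d. in $\mathbb R^d$ with zero mean and identity covariance, and let $N$ be standard Gaussian in $\mathbb R^d$. Then every convex Borel set $\mathcal K$ satisfies
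$$
\Big|\Pr\Big\{\frac1{\sqrt n}\sum_{k=1}^nU_k\in\mathcal K\Big\}-\Pr\{N\in\mathcal K\}\Big|\le\frac{(42d^{1/4}+16)\,\mathbb E\|U_1\|^3}{\sqrt n}.\tag{6}
$$

Below, $\kappa_n=(n+1)^{(M-1)(|\mathcal X|-1)}$, and $c$ is a finite constant that depends only on $(\mathcal B,\mathbf P)$.

### B. Second-Order Asymptotics

We begin with achievability.

**Theorem 1.** *For all $n\ge1$, $\lambda>0$, $\mathcal B\in\mathcal S$ and $\mathbf P$ admissible for $\mathcal B$, the test (1) satisfies*
$$
\beta_{\mathcal B}(\Psi_n|\mathbf P)\le\kappa_ne^{-n\lambda},\qquad \mathrm P_{\mathrm{fa}}(\Psi_n|P_{\mathrm N})\le2\kappa_ne^{-n\lambda},\tag{7}
$$
$$
\zeta_{\mathcal B}(\Psi_n|\mathbf P)\le\Gamma_n(\lambda)+\frac c{\sqrt n}+\kappa_ne^{-n\lambda}.\tag{8}
$$

The proof is in Appendix A. For comparison, [1, Theorem 1] asserts that
$$
\beta_{\mathcal B}\le((M-1)n+1)^{|\mathcal X|}e^{-n\lambda},\qquad
\mathrm P_{\mathrm{fa}}\le|\mathcal S|^2((M-1)n+1)^{|\mathcal X|}e^{-n\lambda},\tag{9}
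$$
$$
\zeta_{\mathcal B}\le\Gamma_n\big(\lambda+O(\tfrac{\log n}{n})\big)+O(\tfrac1{\sqrt n}).\tag{10}
$$
The bound (8) implies (10). Moreover, $c$ does not depend on the threshold, so Theorem 1 may be applied with a threshold that varies with $n$. This gives the following.

**Corollary 1.** *Fix $\lambda>0$ and run the test (1) with threshold $\lambda_n=\lambda+\frac1n\log(2\kappa_n)$. Then, for every $n$,*
$$
\beta_{\mathcal B}\le e^{-n\lambda},\qquad \mathrm P_{\mathrm{fa}}\le e^{-n\lambda},\qquad
\zeta_{\mathcal B}\le\Gamma_n(\lambda_n)+\frac c{\sqrt n}+e^{-n\lambda}.
$$
*In particular, this test satisfies (9) and (10).*

With threshold exactly $\lambda$, the prefactors in (9) cannot be kept.

**Proposition 1.** *Consider the test (1) with threshold $\lambda$.*

1. *Let $|\mathcal X|=2$. For every $M\ge3$ there are $\mathcal B$, an admissible $\mathbf P$ and $\lambda,\gamma>0$ such that, for all large $n$,*
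$$\beta_{\mathcal B}\ge\gamma\,n^{(M-|\mathcal B|)/2-2}e^{-n\lambda}.$$
*For $M\ge16$, this violates the first bound in (9) for all large $n$.*
2. *For fixed $M$, $P_{\mathrm N}$ and $\lambda$, the second bound in (9) holds for all large $n$, even with prefactor one. It can fail for $n=1$.*

The proof is in Appendix D, and no other result depends on it. Since $M-|\mathcal B|>M/2$, part 1 shows that the degree of a valid prefactor must grow linearly in $M$, as that of $\kappa_n$ does.

We turn to the converse under the generalized Neyman–Pearson criterion.

**Theorem 2.** *Let $n\ge1$ and $\lambda>0$. Suppose that $\beta_{\mathcal C}(\phi_n|\tilde{\mathbf P})\le e^{-n\lambda}$ for every $\mathcal C\in\mathcal S$ and every $\tilde{\mathbf P}$ admissible for $\mathcal C$. Then, for every $\mathcal B\in\mathcal S$ and every $\mathbf P$ admissible for $\mathcal B$,*
$$
\zeta_{\mathcal B}(\phi_n|\mathbf P)\ge\Gamma_n\Big(\lambda-\frac{\log n}{2n}\Big)-\frac{c+|\mathcal S|}{\sqrt n}-e^{-n\lambda}.\tag{11}
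$$

The proof is in Appendix B. This is [1, Theorem 2] with an explicit shift. The test of Corollary 1 meets its hypothesis. That test is therefore optimal up to $O(\log n/n)$ in the argument of $\Gamma_n$ and an additive $O(1/\sqrt n)$.

### C. Large Deviations

As in [1], let
$$
\mathrm{LD}(\lambda)=\min\big\{D(\mathbf Q\|\mathbf P):\ G_{\mathcal C}(\mathbf Q)\le\lambda\text{ for at least two sets }\mathcal C\in\mathcal S\big\}.\tag{12}
$$
Let $\Psi_n'$ output $\mathrm H_{\mathrm r}$ when at least two scores are at most $\lambda$. Otherwise let it declare a set of smallest score, with ties broken in a fixed order. It differs from $\Psi_n$ only when the smallest score is tied and exceeds $\lambda$.

**Theorem 3.** *Let $\lambda>0$ and let $\mathbf P$ be admissible for $\mathcal B$. The test $\Psi'_n$ satisfies (7), (8) and*
$$
\zeta_{\mathcal B}(\Psi'_n|\mathbf P)\le(n+1)^{M(|\mathcal X|-1)}e^{-n\mathrm{LD}(\lambda)}.\tag{13}
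$$
*Conversely, suppose that $\liminf_n-\frac1n\log\beta_{\mathcal C}(\phi_n|\tilde{\mathbf P})\ge\lambda$ for every $\mathcal C\in\mathcal S$ and every $\tilde{\mathbf P}$ admissible for $\mathcal C$. Then $\limsup_n-\frac1n\log\zeta_{\mathcal B}(\phi_n|\mathbf P)\le\mathrm{LD}(\lambda)$.*

The proof is in Appendix C. Since $\Psi_n=\Psi_n'$ whenever $S_{\mathcal B}\le\lambda$, the false reject exponent of $\Psi_n$ itself is at least $\min\{\lambda,\mathrm{LD}(\lambda)\}$. An example in Appendix D shows that it can be smaller than $\mathrm{LD}(\lambda)$.

## IV. Conclusion

Both halves of the second-order theorem of [1] reduce to the distribution of one random variable, $\min_{\mathcal C}L_{\mathcal C}$. The reduction takes one application of the log-sum inequality in one direction and one change of measure in the other. We have not determined the optimal coefficient of $\log n/n$, on which Corollary 1 and Theorem 2 differ.

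## Appendix A: Proof of Theorem 1

*The score dominates the likelihood ratio.* Let $\mathcal C\in\mathcal S_{\mathcal B}$, and let $\bar T_{\mathcal C}$ be the average of the $\hat T_i$ with $i\notin\mathcal C$. Grouping the terms of (3) by letter gives, on the support of $\mathbf P^n$,
$$
S_{\mathcal C}-L_{\mathcal C}
=\sum_{a}\sum_{i\notin\mathcal C}\hat T_i(a)\Big[\log\frac{\hat T_i(a)}{P_i(a)}-\log\frac{\bar T_{\mathcal C}(a)}{\bar P_{\mathcal C}(a)}\Big]\ge0,\tag{14}
$$
because each inner sum is nonnegative by the log-sum inequality.

*The error events.* Let $\mathcal C\in\mathcal S$, and suppose that all sequences outside $\mathcal C$ are drawn from $P_{\mathrm N}$. By (2), $S_{\mathcal C}\le\sum_{i\notin\mathcal C}D(\hat T_i\|P_{\mathrm N})$, so (5) gives
$$
\Pr\{S_{\mathcal C}>\lambda\}\le\kappa_ne^{-n\lambda}.\tag{15}
$$
By (P1), a misclassification under $\mathrm H_{\mathcal B}$ forces $S_{\mathcal B}>\lambda$, and a false alarm forces $S_{\{1\}}>\lambda$ or $S_{\{2\}}>\lambda$. This proves (7).

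Now put
$$
F_n(t)=\mathbf P^n\Big\{\min_{\mathcal C\in\mathcal S_{\mathcal B}}L_{\mathcal C}\le t\Big\}.
$$
By (P2), a false reject forces either $S_{\mathcal B}>\lambda$, or $S_{\mathcal C}\le\lambda$ for some $\mathcal C\in\mathcal S_{\mathcal B}$. Hence (14) and (15) give
$$
\zeta_{\mathcal B}(\Psi_n|\mathbf P)\le F_n(\lambda)+\kappa_ne^{-n\lambda}.\tag{16}
$$

*The Gaussian approximation.* Write $\mathbf V=AA^{\mathsf T}$, where $A$ has $d=\operatorname{rank}\mathbf V$ independent columns. The centered i.i.d. vectors in (3) lie in the range of $\mathbf V$ almost surely. They therefore equal $AU_k$, where the $U_k$ are bounded and i.i.d. with zero mean and identity covariance. Apply (6) to the convex set
$$
\{u:(Au)_{\mathcal C}>\sqrt n\,(t-\mathrm{GD}_{\mathcal C})\text{ for all }\mathcal C\in\mathcal S_{\mathcal B}\}.
$$
This yields
$$
\sup_t|F_n(t)-\Gamma_n(t)|\le c/\sqrt n,\tag{17}
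$$
which also holds trivially if $d=0$. Together, (16) and (17) prove (8). ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal A=\{\phi_n=\mathrm H_{\mathcal B}\}$ and $\mathcal C\in\mathcal S_{\mathcal B}$. Under $\mathrm H_{\mathcal C}$, the event $\mathcal A$ is a misclassification. The pooled tuple $\mathbf P_{\mathcal C}$ is a limit of tuples admissible for $\mathcal C$: perturb those entries indexed by $\mathcal C$, if any, that equal $\bar P_{\mathcal C}$. By continuity, $\mathbf P^n_{\mathcal C}(\mathcal A)\le e^{-n\lambda}$. Hence, by (3), for every real $t$,
$$
\mathbf P^n(\mathcal A\cap\{L_{\mathcal C}\le t\})\le e^{nt}\,\mathbf P^n_{\mathcal C}(\mathcal A)\le e^{-n(\lambda-t)}.
$$
A union bound over $\mathcal C$ gives
$$
1-\zeta_{\mathcal B}-\beta_{\mathcal B}=\mathbf P^n(\mathcal A)\le1-F_n(t)+|\mathcal S|e^{-n(\lambda-t)}.
$$
Take $t=\lambda-\frac{\log n}{2n}$, and use $\beta_{\mathcal B}\le e^{-n\lambda}$ and (17). This proves (11). ∎

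## Appendix C: Proof of Theorem 3

The test $\Psi_n'$ has properties (P1) and (P2), so Appendix A applies to it. When it rejects, $\hat{\mathbf T}$ is feasible in (12), so $D(\hat{\mathbf T}\|\mathbf P)\ge\mathrm{LD}(\lambda)$. Then (5) gives (13).

For the converse, note that $(P_{\mathrm N},\dots,P_{\mathrm N})$ is feasible in (12). Thus $\mathrm{LD}(\lambda)$ is finite, and we may take $\mathcal X$ to be the support of $P_{\mathrm N}$. Let $\mathbf Q$ attain (12) with sets $\mathcal C\ne\mathcal C'$, and fix $\eta>0$.

Mix $\mathbf Q$ slightly with $(P_{\mathrm N},\dots,P_{\mathrm N})$. It then has full support and, by convexity of $G_{\mathcal C}$ and $G_{\mathcal C'}$, satisfies both constraints strictly. A further small perturbation, avoiding finitely many proper affine subspaces, makes $\mathbf Q_{\mathcal C}$ admissible for $\mathcal C$ and $\mathbf Q_{\mathcal C'}$ admissible for $\mathcal C'$. By continuity we can keep $D(\mathbf Q\|\mathbf P)<\mathrm{LD}(\lambda)+\eta$.

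For any tuple $\mathbf R$ of full support, any $t>D(\mathbf Q\|\mathbf R)$ and any events $\mathcal A_n$, the weak law of large numbers gives
$$
\mathbf Q^n(\mathcal A_n)\le e^{nt}\mathbf R^n(\mathcal A_n)+\mathbf Q^n\Big\{\log\frac{\mathbf Q^n}{\mathbf R^n}>nt\Big\}=e^{nt}\mathbf R^n(\mathcal A_n)+o(1).\tag{18}
$$
Taking $\mathbf R=\mathbf Q_{\mathcal C}$ and $G_{\mathcal C}(\mathbf Q)<t<\lambda$ shows that $\mathbf Q^n\{\phi_n\notin\{\mathrm H_{\mathcal C},\mathrm H_{\mathrm r}\}\}\to0$. The same holds for $\mathcal C'$, so $\mathbf Q^n\{\phi_n=\mathrm H_{\mathrm r}\}\to1$. Now (18) with $\mathbf R=\mathbf P$ gives
$$
\zeta_{\mathcal B}(\phi_n|\mathbf P)\ge(1-o(1))\,e^{-n(\mathrm{LD}(\lambda)+\eta)}.
$$
Let $\eta\downarrow0$. ∎

## Appendix D: Proof of Proposition 1 and an Example with Ties

We identify a binary distribution with its mass at $1$, and write $h$ for the binary entropy. By [14, Lemma 17.5.1], a binary type $q\in(0,1)$ satisfies
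$$
\Pr\{\hat T=q\}\ge(2n)^{-1/2}e^{-nD(q\|p)}\tag{19}
$$
under i.i.d. sampling from $p$.

*Part 1.* On $(0,1)^M$, the function
$$
G_{\mathcal C}(\mathbf q)=(M-|\mathcal C|)\,h(\bar q_{\mathcal C})-\sum_{i\notin\mathcal C}h(q_i)
$$
is real analytic and depends on exactly the coordinates outside $\mathcal C$. So no two of these functions coincide. Hence almost every $\mathbf q^*$ has distinct coordinates, distinct values $G_{\mathcal C}(\mathbf q^*)$, and $q_i^*\ne\bar q^*_{\mathcal C}$ whenever $i\in\mathcal C\in\mathcal S$. Fix such a point.

Let $\mathcal B'$ and $\mathcal B$ index the smallest and the second smallest of these values, respectively. Set $\lambda=G_{\mathcal B}(\mathbf q^*)>0$ and $\mathbf P=\mathbf q^*_{\mathcal B}$. This tuple is admissible for $\mathcal B$, with nominal distribution $p=\bar q^*_{\mathcal B}$. Relabel the sequences so that $[M]\setminus\mathcal B=[m]$ and $q_1^*>q_2^*$.

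Choose $b<\infty$ and an open cube $\mathcal U$ centered at $\mathbf q^*$ on which
$$
G_{\mathcal B'}<\lambda,\qquad G_{\mathcal C}>\lambda\ \ (\mathcal C\ne\mathcal B,\mathcal B'),\qquad
0<(\partial_1-\partial_2)G_{\mathcal B}=h'(q_2)-h'(q_1)\le b.
$$
If $\hat{\mathbf T}\in\mathcal U$ and $S_{\mathcal B}>\lambda$, the test wrongly outputs $\mathrm H_{\mathcal B'}$. The types of the outliers do not affect $S_{\mathcal B}$. They are independent of the other types, and they fall in their sides of $\mathcal U$ with probability tending to one. It therefore suffices to consider the first $m$ coordinates.

Fix a small $\delta>0$, and then a sufficiently small $\eta>0$. Choose multiples $q_3,\dots,q_m$ of $1/n$ with $|q_i-q_i^*|\le\eta$. For large $n$ there are at least $(\eta n)^{m-2}$ choices. For each choice, let $q_1$ increase through the multiples of $1/n$ in $[q_1^*-\delta,q_1^*+\delta]$, and determine $q_2$ by
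$$
q_1+\dots+q_m=\lfloor mnp\rfloor/n.
$$
By continuity, for large $n$ this path stays in the projection of $\mathcal U$, begins with $G_{\mathcal B}<\lambda$, and ends with $G_{\mathcal B}>\lambda$. Each step adds at most $b/n$ to $G_{\mathcal B}$, so some point of the path has $\lambda<G_{\mathcal B}\le\lambda+b/n$.

At that point $|\bar q_{\mathcal B}-p|\le1/n$, so $nD(\bar q_{\mathcal B}\|p)=O(1/n)$. By (2) and (19), the point has probability at least $(2n)^{-m/2}e^{-n\lambda-b-1}$ for large $n$. Summing over the choices gives $\beta_{\mathcal B}\ge\gamma n^{m/2-2}e^{-n\lambda}$ for some $\gamma>0$. If $M\ge16$, then $m\ge9$ and $m/2-2>2=|\mathcal X|$.

*Part 2, large $n$.* Let $\mathbf P=(P_{\mathrm N},\dots,P_{\mathrm N})$, and restrict the alphabet to the support of $P_{\mathrm N}$. By (P1), a false alarm places $\hat{\mathbf T}$ in the compact set $\mathcal K$ of tuples $\mathbf Q$ with $G_{\{i\}}(\mathbf Q)\ge\lambda$ for at least $M-1$ indices $i$. We may assume that $\mathcal K$ is nonempty. For $\mathbf Q\in\mathcal K$ and each such $i$, (2) gives
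$$
D(\mathbf Q\|\mathbf P)=G_{\{i\}}(\mathbf Q)+D(Q_i\|P_{\mathrm N})+(M-1)D(\bar Q_{\{i\}}\|P_{\mathrm N})\ge\lambda.
$$
Equality would force $Q_i=\bar Q_{\{i\}}=P_{\mathrm N}$ for $M-1$ indices, and hence $\mathbf Q=\mathbf P\notin\mathcal K$. So $\min_{\mathcal K}D(\cdot\|\mathbf P)>\lambda$, and (5) gives $\mathrm P_{\mathrm{fa}}\le e^{-n\lambda}$ for all large $n$.

*Part 2, $n=1$.* Let $|\mathcal X|=35$ and $M=34r-1$ for an integer $r\ge17$, so that $M-T=17r$. Let $P_{\mathrm N}$ give mass $r/M$ to each of $17$ letters, and a mass in $\{1/M,\dots,(r-1)/M\}$ to each of the other $18$. With probability at least $(M+1)^{-35}$, the $M$ observed symbols have type exactly $P_{\mathrm N}$ [14, Theorem 11.1.4].

On this event, take any $\mathcal C\in\mathcal S$ and put $m=M-|\mathcal C|\ge17r$. Let $N_a\le r$ count the occurrences of the letter $a$ outside $\mathcal C$. Then
$$
S_{\mathcal C}=\sum_aN_a\log\frac m{N_a}\ge m\log\frac mr\ge17r\log17.
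$$
Equality holds throughout for exactly one $\mathcal C$, namely the set of positions of the $18$ rarer letters. So with $\lambda=17r\log17$ the test raises an alarm, and $\mathrm P_{\mathrm{fa}}\ge(M+1)^{-35}$. Since $|\mathcal S|\le2^M$, the bound in (9) is at most $M^{35}(16/17)^{17r}$. This is smaller for large $r$. ∎

*An example with ties.* Let $M=3$, $\mathcal B=\{1\}$ and $\mathbf P=(\frac14,\frac34,\frac34)$, and let $n$ be a multiple of $4$. If $\hat{\mathbf T}=(\frac14,\frac12,\frac34)$, then symmetry and (2) give
$$
S_{\{1\}}=S_{\{3\}}\le D(\tfrac34\|\tfrac12)<2D(\tfrac34\|\tfrac12)=S_{\{2\}}.
$$
Thus $\Psi_n$ rejects, whatever $\lambda$ is. By (19), its false reject exponent is at most $D(\frac12\|\frac34)=\frac12\log\frac43$.

On the other hand, if two of the functions $G_{\{i\}}$ vanish at $\mathbf Q$, then $Q_1=Q_2=Q_3$. By compactness,
$$
\lim_{\lambda\downarrow0}\mathrm{LD}(\lambda)\ge\min_q\big[D(q\|\tfrac14)+D(q\|\tfrac34)\big]=\log\tfrac43.
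$$
Hence $\Psi_n$ does not attain $\mathrm{LD}(\lambda)$ for small $\lambda$.
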